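# One-Sided Efficiency Over Tangent Cones at Every Point of a Convex Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder (2014) bounded the accuracy of one-sided confidence statements at a distribution $P$ in terms of the projection of the influence curve on the tangent cone at $P$. The estimator that attains his bound depends on $P$. We ask whether a single procedure can attain the bound at every $P$. We answer for linear functionals on compact convex models whose densities are bounded away from zero and infinity. Along all sample sizes, or along a set of natural density one, attainment may be impossible even on a sample space of four points. Along a set of logarithmic density one it is possible, with coverage guaranteed at every sample size, whenever the Kolmogorov widths of the model are $O(e^{-c\sqrt k})$. No weaker condition on the widths suffices. The construction also covers decreasing densities.

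*MSC 2020 classification:* 62G15, 62G20.

## 1 Introduction

Let $\mu$ be a probability measure with $L_2(\mu)$ separable. By a *convex model* we mean a set $\mathcal P$ of probabilities $dP=p\,d\mu$ whose densities form a compact convex subset of $L_2(\mu)$ and satisfy $B^{-1}\le p\le B$ for some $B>1$. The observations $x_1,\dots,x_n$ are i.i.d. from an unknown $P\in\mathcal P$, and the quantity of interest is
$$T(P)=\int\kappa\,dP,\qquad \kappa\in L_2(\mu).$$

The tangents of $\mathcal P$ at $P$ form the closed convex cone
$$\mathcal G_P=\mathrm{cl}\,\{\gamma(q-p)/p:\ \gamma\ge0,\ Q\in\mathcal P\}\subset L_2(P).$$
Let $\tilde\kappa_P$ be the projection of $\kappa$ on $\mathcal G_P$, and $\bar\kappa_P$ the projection on its closed linear span. The convolution and minimax theorems are governed by $\bar\kappa_P$; see van der Vaart (1989; 1998, Chapter 25).

Rieder (2014; Theorem 3.1) showed that one-sided statements are governed by $\tilde\kappa_P$, which may be much shorter. If $U_n$ is an upper confidence limit for $T$ with coverage $1-\alpha$, his argument gives
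$$\limsup_n P^n\{\sqrt n\,(U_n-T(P))\le t\}\le\Phi\Big(\frac{t}{\|\tilde\kappa_P\|}-u_\alpha\Big),\qquad t>0. \tag{1.1}$$
He states the case $\alpha=1/2$, in which $U_n$ is an estimator with nonnegative median bias.

His estimator is built from $T(P)$ and $\tilde\kappa_P$. This leaves the question whether the gain of $\tilde\kappa_P$ over $\bar\kappa_P$ is available when $P$ is unknown: *can one sequence $(U_n)$ attain (1.1) at all $P\in\mathcal P$?*

The usual constructions of efficient estimators do not decide this. They need an estimated influence curve with bias $o(n^{-1/2})$; see Bickel (1982) and Klaassen (1987). For $\bar\kappa_P$, convexity of the model removes that bias. For $\tilde\kappa_P$ it only determines the sign, and $P\mapsto\tilde\kappa_P$ may be discontinuous on a dense set. Ritov and Bickel (1990) showed for other functionals that an information bound need not be attainable.

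The closest positive results belong to the theory of adaptive confidence intervals over convex sets, developed by Cai and Low (2004). In Gaussian regression, Armstrong and Kolesár (2018) find one-sided limits that are exactly optimal over one prescribed convex subclass. Kwon and Kwon (2020) intersect such limits for several subclasses, at the cost of a multiplicity correction. Ketz and McCloskey (2021) intersect two of them for sign restricted nuisance parameters. Cai, Low and Xia (2013) adapt to every monotone or convex regression function, for the value at a point and up to a constant factor. We know of no earlier result that gives the exact bound (1.1) at all points of a general convex model.

The answer has three parts. It involves the Kolmogorov widths
$$d_k(\mathcal P)=\inf_{\dim V\le k}\ \sup_{P\in\mathcal P}\ \mathrm{dist}_{L_2(\mu)}(p,V).$$

First, some sample sizes must be given up. For the mean of a decreasing density, and in a model on four points, (1.1) cannot be attained at every $P$ along sample sizes of natural density one (Theorem 2.1, Examples 2.2 and 2.3).

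Second, it suffices to give up a set of logarithmic density zero, provided $d_k(\mathcal P)=O(e^{-c\sqrt k})$ for some $c>0$. Coverage then holds for every $n$ and every $P$, and nothing is assumed about the boundary of the model (Theorem 3.1, Corollary 3.2). The same conclusion holds for decreasing densities (Example 3.3).

Third, the rate $e^{-c\sqrt k}$ is the exact threshold. Every weaker bound on the widths admits a model in which each valid procedure, at some $P$, loses the entire gain over $\bar\kappa_P$ (Theorem 4.1).

Several tools are borrowed. Affine estimators obtained from a convex program appear in Juditsky and Nemirovski (2009). The calibration over a preliminary confidence set is that of Berger and Boos (1994). Bounding the number of bad scales by the increments of a monotone quantity is the principle of quantitative differentiation (Cheeger 2012). Errors of normal approximation are summed over sample sizes in Friedman, Katz and Koopmans (1966). Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999). For category arguments in estimation see Putter and van Zwet (1996).

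**Notation.** We identify $P$ with $p$. The inner product and norm of $L_2(P)$ are $\langle\cdot|\cdot\rangle$ and $\|\cdot\|$. The norm of $L_2(\mu)$, and the Euclidean norm, are written $|\cdot|$. Integrals without a differential refer to $\mu$. We put $\Phi(-u_\alpha)=\alpha\in(0,1)$, $t/0=\infty$, and
$$Z_n(g)=n^{-1/2}\sum_{i\le n}g(x_i),\qquad F_n(P,t)=P^n\{\sqrt n\,(U_n-T(P))\le t\}.$$
A set $S\subset\mathbb N$ has natural density one if $N^{-1}\#\{n\in S:n\le N\}\to1$. It has logarithmic density one if $(\log N)^{-1}\sum_{n\in S,\,n\le N}n^{-1}\to1$.

## 2 Exceptional Sample Sizes

### 2.1 Definition of Level and Efficiency

A path $(q_s)_{s>0}$ in $\mathcal P$ has tangent $g$ at $P$ if $(q_s-p)/s\to gp$ in $L_2(\mu)$ as $s\downarrow0$. By the bounds on the densities, this is equivalent to differentiability of $\sqrt{q_s}$ in quadratic mean. The sets $(\mathcal P-p)/s$ increase as $s\downarrow 0$, so the tangents are exactly the elements of $\mathcal G_P$. The projection $\tilde\kappa=\tilde\kappa_P\in\mathcal G_P$ is characterized by
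$$\langle\kappa-\tilde\kappa|\tilde\kappa\rangle=0,\qquad\langle\kappa-\tilde\kappa|g\rangle\le0\quad\text{for all }g\in\mathcal G_P. \tag{2.1}$$

A sequence $Q_n\in\mathcal P$ is a *local alternative* with tangent $g$ if $\sqrt n\,(q_n-p)\to gp$. In that case
$$\sqrt n\,(T(Q_n)-T(P))\to\langle\kappa|g\rangle,\qquad\log\frac{dQ_n^n}{dP^n}=Z_n(g)-\tfrac12\|g\|^2+o_{P^n}(1). \tag{2.2}$$
We say that $(U_n)$ has *local level* $\alpha$ at $P$ if $\limsup_nQ_n^n\{U_n<T(Q_n)\}\le\alpha$ for every local alternative.

Local level $\alpha$ implies (1.1). To see this for $\tilde\kappa\ne0$, put $g_t=t\tilde\kappa/\|\tilde\kappa\|^2$ and take a local alternative with tangent $(1+\varepsilon)g_t$. The event in (1.1) is eventually contained in $\{U_n<T(Q_n)\}$. Now apply (2.2) and the Neyman–Pearson lemma, and let $\varepsilon\downarrow0$.

We call $(U_n)$ *efficient at $P$ along $S$* if, for every $t>0$,
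$$F_n(P,t)\to\Phi\big(t/\|\tilde\kappa_P\|-u_\alpha\big)\qquad\text{as }n\to\infty\text{ in }S.$$

### 2.2 Breakdown at Fixed Distributions

Rieder (2014; Propositions 3.4 and 3.5) found that efficiency at $P$ forces unbounded bias under local alternatives when $\tilde\kappa_P\ne\bar\kappa_P$. If such points $P$ are dense, the bias also appears at fixed distributions.

**Theorem 2.1.** *Let $\mathcal F\subset\mathcal P$ be closed and nonempty, and let $\mathcal D$ be dense in $\mathcal F$. Assume that at each $P\in\mathcal D$ there is a path in $\mathcal F$ whose tangent $g$ satisfies*
$$0\le\langle\kappa|g\rangle<\langle\tilde\kappa_P|g\rangle. \tag{2.3}$$
*Suppose that, at each $P\in\mathcal D$, the sequence $(U_n)$ has local level $\alpha$ and is efficient along a set $S_P$ of natural density one. Then, for all $Q$ in a dense $G_\delta$ subset of $\mathcal F$,*
$$\liminf_N\frac1N\sum_{n\le N}F_n(Q,t)=0\qquad\text{for every }t>0. \tag{2.4}$$
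*At these $Q$, the sequence is not even $\sqrt n$-consistent along any set of natural density one.*

**Proof.** Fix $P\in\mathcal D$, its path $(q_s)$ with tangent $g$, and $m\in\mathbb N$. Let $n$ run through a subsequence of $S_P$, and let $Q_n$ be a local alternative with tangent $\gamma g$, where $\gamma>0$. We claim that
$$\limsup_nF_n(Q_n,m)\le\Phi\Big(\frac{m+1-\gamma\langle\tilde\kappa-\kappa|g\rangle}{\|\tilde\kappa\|}-u_\alpha\Big). \tag{2.5}$$

Put $t=m+1+\gamma\langle\kappa|g\rangle>0$ and $\tau_n=\mathbf 1\{\sqrt n(U_n-T(P))\le t\}$. Eventually $F_n(Q_n,m)\le\int\tau_n\,dQ_n^n$. Every subsequence has a further subsequence along which $(\tau_n,Z_n(\tilde\kappa),Z_n(g))$ converges in law under $P^n$, say to $(\tau,Z(\tilde\kappa),Z(g))$. Let $h$ be a nonnegative combination of $\tilde\kappa$ and $g$. By Le Cam's third lemma, the power of $\tau_n$ under a local alternative with tangent $h$ tends to
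$$\pi(h)=\mathrm E\,\tau\exp\big(Z(h)-\tfrac12\|h\|^2\big).$$

Local level and continuity give $\pi(g_t)\le\alpha$. Efficiency gives $\pi(0)=\Phi(\|g_t\|-u_\alpha)$. By the uniqueness part of the Neyman–Pearson lemma, $\tau=\mathbf 1\{Z(\tilde\kappa)\le t-u_\alpha\|\tilde\kappa\|\}$ almost surely. Hence $\pi(\gamma g)$ equals the right side of (2.5), which proves the claim.

Next let $O_m$ be the set of $Q\in\mathcal F$ such that $N^{-1}\sum_{n\le N}F_n(Q,m)<1/m$ for some $N\ge m$. It is open in $\mathcal F$, since $Q\mapsto F_n(Q,m)$ is upper semicontinuous.

Put $\delta=1/(3m)$. By (2.3) we may choose $\gamma_0$ so large that the right side of (2.5) is at most $\delta$ for all $\gamma\ge\gamma_0\sqrt\delta$. Let $Q_{(N)}$ have density $q_{\gamma_0/\sqrt N}$. If $n/N\to c\in[\delta,1]$, then $Q_{(N)}$ is a local alternative at sample size $n$ with tangent $\gamma_0\sqrt c\,g$. Passing to subsequences, we obtain from (2.5) that
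$$\limsup_N\ \max\{F_n(Q_{(N)},m):\ n\in S_P,\ \delta N\le n\le N\}\le\delta .$$
Thus $N^{-1}\sum_{n\le N}F_n(Q_{(N)},m)\le2\delta+o(1)$, and $Q_{(N)}\in O_m$ for large $N$.

Since $Q_{(N)}\to P$, the set $O_m$ is dense in $\mathcal F$. By Baire's theorem so is $\bigcap_mO_m$, and (2.4) holds on this intersection. ∎

**Example 2.2.** Let $\mathcal P$ consist of all nonincreasing Lebesgue densities on $(0,1)$ with values in $[B^{-1},B]$. It is compact by Helly's theorem. Let $\kappa(x)=x$. Then the assumption on $\mathcal F$ and $\mathcal D$ holds with $\mathcal F=\mathcal P$; see the appendix.

**Example 2.3.** Let $\mu$ be uniform on $\{-1,1\}^2$, with coordinates $\chi_1,\chi_2$, and let $\kappa=\chi_1$. Enumerate the rationals of $(0,1/8)$ as $s_1,s_2,\dots$, and put $\psi(s)=\sum_i2^{-i}|s-s_i|$. The densities
$$1+\theta_1\chi_1+\theta_2\chi_2+\theta_3\chi_1\chi_2,\qquad\max_i|\theta_i|\le\tfrac14,\quad\theta_1+\theta_2+\psi(\theta_3)\le0,$$
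form a convex model. In the appendix we verify the assumption for the curve $\mathcal F$ given by $\theta=(0,-\psi(s),s)$, $0\le s\le1/8$.

## 3 Efficient Confidence Limits

### 3.1 Attainment of the Bound

Let $V_L$, for $L=1,2,4,8,\dots$, be linear subspaces of $L_2(\mu)$ with orthogonal projections $\Pi_L$ such that
$$1\le\dim V_L=O(L^2),\qquad\Pi_Lf\to f\quad\text{for all }f\in L_2(\mu). \tag{3.1}$$
By (2.1), the residual $\nu=\kappa-\tilde\kappa_P$ supports the model at $P$, that is, $\int\nu(q-p)\le0$ for all $Q\in\mathcal P$. We call $P$ *resolved* if there are $\nu_L\in V_L$ with
$$|\nu_L-\nu|\to0,\qquad\sup_{Q\in\mathcal P}\int\nu_L(q-p)=o(4^{-L}). \tag{3.2}$$

**Theorem 3.1.** *For every convex model, every $\kappa$ and $\alpha$, and all spaces satisfying (3.1), there are statistics $U_n$ with the following properties.*

*(a) For all $n$ and all $P\in\mathcal P$, we have $P^n\{U_n\ge T(P)\}\ge1-\alpha$.*

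*(b) For each resolved $P$ there is a set $S_P$ of logarithmic density one along which*
$$\sqrt n\,(U_n-T(P))=Z_n(\tilde\kappa_P)+u_\alpha\|\tilde\kappa_P\|+o_{P^n}(1). \tag{3.3}$$
*In particular, $(U_n)$ is efficient at $P$ along $S_P$.*

For $\alpha=1/2$, (3.3) is the expansion that defines Rieder's estimator. The proof occupies Subsections 3.2–3.4.

**Corollary 3.2.** *If $d_k(\mathcal P)=O(e^{-c\sqrt k})$ for some $c>0$, there are statistics $U_n$ that satisfy (a), and satisfy the conclusion of (b) at every $P\in\mathcal P$.*

**Proof.** Choose a space of dimension $O(L^2)$ that lies within distance $8^{-L}$ of every density in $\mathcal P$. Enlarge it by the first $L$ elements of a fixed dense sequence in $L_2(\mu)$. The resulting spaces $V_L$ satisfy (3.1). For $\nu_L=\Pi_L\nu$,
$$\int\nu_L(q-p)=\int\nu\,\Pi_L(q-p)\le\int\nu(q-p)+2\cdot8^{-L}|\nu|\le2\cdot8^{-L}|\nu| .$$
So every $P$ is resolved. ∎

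**Example 3.3.** The corollary applies to all finite dimensional convex models, including Example 2.3. It also applies to the completely monotone densities on $(0,1)$ with values in $[B^{-1},B]$. For the decreasing densities of Example 2.2 we use Theorem 3.1 directly: whatever $\kappa$ is, every $P$ is resolved by the step functions on $L$ equal intervals. The last two assertions are proved in the appendix.

Thus, in Examples 2.2 and 2.3, the bound can be attained everywhere in logarithmic density, but not in natural density.

### 3.2 Functions With Nonnegative Bias

Fix $L$, and write $V=V_L$, $\Pi=\Pi_L$. The set $\mathcal C=\mathcal P+V^\perp$ is closed and convex. For a weight $w\in\mathcal P$, equip $L_2(\mu)$ with the equivalent inner product $(f,g)_w=\int fg/w$ and its norm $|\cdot|_w$. Projections on $\mathcal C$, distances and gradients below refer to this inner product.

Given $y\in L_2(\mu)$ and $\lambda>0$, let $q^*$ be the projection of $y+\lambda w\kappa$ on $\mathcal C$. Define
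$$v=\frac{y+\lambda w\kappa-q^*}{\lambda},\qquad f_{y,\lambda}=\kappa-\frac vw+(v,q^*)_w. \tag{3.4}$$
Since $\mathcal C$ is invariant under translations by $V^\perp$, we have $(v,u)_w=0$ for all $u\in V^\perp$. Hence $v/w\in V$.

Definition (3.4) does not involve $P$. For its analysis under $P$, put
$$z_0=w\kappa,\qquad K_\lambda=\frac{\mathcal C-p}{\lambda}=\frac{\mathcal C-\Pi p}{\lambda},\qquad G_\lambda(z)=\tfrac12\,\mathrm{dist}_w^2(z,K_\lambda).$$
The function $G_\lambda$ is convex. Its gradient at $z$ is $z$ minus the projection of $z$ on $K_\lambda$, and is 1-Lipschitz. Since $0\in K_\lambda$, we have $|\nabla G_\lambda(z)|_w\le|z|_w$, and $G_\lambda$ is nondecreasing in $\lambda$.

The first lemma bounds the bias by an increment of this monotone family.

**Lemma 3.4.** *Let $z=z_0+(y-\Pi p)/\lambda$. Then $v=\nabla G_\lambda(z)$, and*
$$0\le\int f_{y,\lambda}\,dP-T(P)\le2\lambda\,\big[G_{2\lambda}(z)-G_\lambda(z)\big]. \tag{3.5}$$

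**Proof.** The projection of $z$ on $K_\lambda$ is $h=(q^*-\Pi p)/\lambda$, and $v=z-h$. Thus $(v,h')_w\le(v,h)_w$ for all $h'\in K_\lambda$. The bias equals $(v,q^*-p)_w=\lambda(v,h)_w$, which is nonnegative because $0\in K_\lambda$.

If $h'\in K_{2\lambda}$, then $2h'\in K_\lambda$. Therefore
$$\tfrac12|z-h'|_w^2\ge\tfrac12|v|_w^2+(v,h-h')_w\ge G_\lambda(z)+\tfrac12(v,h)_w .$$
Take the infimum over $h'$. ∎

**Lemma 3.5.** *Let $P$ be resolved. Along any sequence with $L\to\infty$, $|w-p|\to0$ and $4^{-L}\le\lambda\to0$,*
$$\big|\nabla G_\lambda(z_0)/w-\nu\big|\to0,\qquad G_\lambda(z_0)\to\tfrac12\|\nu\|^2 .$$

**Proof.** Let $h$ be the projection of $z_0$ on $K_\lambda$, and let $\tilde h=p\tilde\kappa$. The functions $h$ are bounded in $L_2(\mu)$.

Since $\tilde\kappa$ is a tangent, there are $h'\in K_\lambda$ tending to $\tilde h$. The inequality $(z_0-h,h'-h)_w\le0$ yields
$$\int(h/w-\kappa)(h-\tilde h)\le o(1).$$
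Next write $h=(q-p)/\lambda+u$ with $q\in\mathcal P$ and $u\in V^\perp$. By (3.2), $\int\nu_Lh\le o(1)$, and hence $\int\nu h\le o(1)$. As $\int\nu\tilde h=0$ by (2.1), we get
$$\int(\kappa-\tilde\kappa)(h-\tilde h)\le o(1).$$

Add the two inequalities. By dominated convergence, $\tilde h/w\to\tilde\kappa$ in $L_2(\mu)$, so the sum gives $|h-\tilde h|_w^2\le o(1)$. Both assertions now follow from $\nabla G_\lambda(z_0)=w\kappa-h$. ∎

### 3.3 Construction of the Limits

Let $e_1,\dots,e_D$ be an orthonormal basis of $V$, and let $X(x)=\sum_ie_i(x)e_i\in V$. From a batch of $4^k$ observations we form the pilot estimator
$$\hat p_k=4^{-k}\sum_iX(x_i)\,\mathbf 1\{|X(x_i)|\le2^k\}.$$
Let $W$ be an independent standard normal vector in $V$, and decompose
$$2^k(\hat p_k-\Pi p)+W=\zeta_k+\beta_k,\qquad\mathrm E\,\zeta_k=0,\quad\beta_k\text{ nonrandom}.$$

Lemma 5.1 in the appendix provides numbers $\gamma_k\ge 0$ and a constant $C=C(B)$ such that
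$$\mathrm E|\zeta_k|^2\le CD,\qquad\sum_{k\ge0}|\beta_k|^2\le CD,\qquad\sum_{k\ge0}\gamma_k\le CD, \tag{3.6}$$
and, for every $\Psi:V\to\mathbb R$ with 1-Lipschitz gradient,
$$|\mathrm E\Psi(\zeta_{k+1})-\mathrm E\Psi(\zeta_k)|\le\gamma_k. \tag{3.7}$$
In particular,
$$\mathrm E|\hat p_k-\Pi p|^2\le CD\,4^{-k}. \tag{3.8}$$
The purpose of $W$ is to obtain (3.7) without any further assumption on $V$.

Given $n$, define the integer $\ell$ and the power of two $L$ by $4^\ell\le n<4^{\ell+1}$ and $L\le\ell<2L$. Assume $L\ge64$, and put
$$a=\log_2L,\qquad J=\lfloor a/4\rfloor,\qquad\lambda^*=2^{-L/2},\qquad\lambda_{\ell,j}=8^jL\,2^{-\ell}\quad(1\le j\le J).$$
Then $16^J\le L$ and $\ell-4a\ge L/2$. Moreover $2^{-\ell}\le\lambda_{\ell,j}\le\lambda_{L-1,j}\le\lambda^*$.

**Step 1 (weight).** Compute $\hat p_{L/2}$ from the first $2^L$ observations. Let $w$ be its $L_2(\mu)$-projection on $\mathcal P$. By (3.1), (3.8) and compactness,
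$$\varepsilon_L:=\Big(L^{-1}+\sup_{P\in\mathcal P}\mathrm E_P|w-p|\Big)^{1/2}\to0 .$$
By Markov's inequality, the event $|w-p|\ge\varepsilon_L$ has probability at most $\varepsilon_L$.

**Step 2 (tuning).** Compute $\hat p_{\ell-a}$ from the next $4^{\ell-a}$ observations, and put
$$\hat G_\lambda=\frac{\mathrm{dist}_w^2(\hat p_{\ell-a}+\lambda w\kappa,\ \mathcal C)}{2\lambda^2},\qquad\hat\omega=\hat G_{\lambda^*}-\hat G_{L^42^{-\ell}} .$$
Let $\hat\jmath$ be the largest $j\in\{1,\dots,J\}$ with $\hat\omega\le16^{-j}$. Put $\hat\jmath=1$ if there is none.

**Step 3 (influence curve).** For $j\le J$ and $k=\ell-j$, compute $\hat p_k$ from the $4^k$ observations that follow those of Step 2. Let $f_{\ell,j}$ be the average over $W$ of $f_{y,\lambda}$, where
$$y=\hat p_k+2^{-k}W,\qquad\lambda=\lambda_{\ell,j}.$$
Only $f=f_{\ell,\hat\jmath}$ is used.

**Step 4 (calibration).** Let $\bar f$ be the mean of $f$ over the remaining
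$$r=n-2^L-4^{\ell-a}-4^{\ell-\hat\jmath}\ge n/2$$
observations. With $f$ held fixed, let $c(Q)$ be the least $c$ such that $Q^r\{\int f\,dQ-\bar f>c\}\le\alpha-\varepsilon_L$. Define
$$U_n=\bar f+\sup\{c(Q):\ Q\in\mathcal P,\ |q-w|<\varepsilon_L\}. \tag{3.9}$$
For the finitely many $n$ with $L<64$ or $\varepsilon_L\ge\alpha$, and for $n<4$, put $U_n=\max_{\mathcal P}T$.

The supremum in (3.9) is measurable, because $f$ lies in the finite dimensional set $\kappa+V+\mathbb R$ and $c(Q)$ is lower semicontinuous in $(Q,f)$.

### 3.4 Proof of Theorem 3.1

**Coverage.** The number $r$ is determined by Steps 1 and 2. Given the observations that determine $f$, the last $r$ observations are therefore i.i.d. from $P$. By (3.5), $\int f\,dP\ge T(P)$. On the event $|w-p|<\varepsilon_L$, the inequality $U_n<T(P)$ implies $\int f\,dP-\bar f>c(P)$. So its probability is at most $\varepsilon_L+(\alpha-\varepsilon_L)$. This proves (a).

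Now fix a resolved $P$. Constants $C$ will not depend on $L,\ell,j$ or $w$. The weight $w$ is the same for all $\ell\in[L,2L)$.

**Behaviour of the tuning index.** Define
$$\omega_\ell=G_{\lambda^*}(z_0)-G_{2^{-\ell}}(z_0),\qquad L/2\le\ell\le2L .$$
These numbers depend on the data only through $w$. They are nonnegative and nondecreasing in $\ell$. By Lemma 3.5, $\omega_{2L}\to0$ in probability.

We have $\hat G_\lambda=G_\lambda(z_0+u)$ with $u=(\hat p_{\ell-a}-\Pi p)/\lambda$. Both values of $\lambda$ in Step 2 are at least $L^42^{-\ell}$, so $\mathrm E|u|^2\le CL^{-4}$ by (3.8). Since $|G_\lambda(z_0+u)-G_\lambda(z_0)|\le|z_0|_w|u|_w+\frac12|u|_w^2$, it follows that
$$\mathrm E|\hat\omega-\omega_{\ell-4a}|\le CL^{-2},\qquad\text{and hence}\quad\hat\jmath\to\infty\ \text{ in probability}. \tag{3.10}$$

**Convergence of the influence curve.** In Step 3, the point $z$ of Lemma 3.4 is
$$z=z_0+s(\zeta_k+\beta_k),\qquad s=4^{-j}/L,\qquad\text{where}\quad s^2D\le C\,16^{-j}. \tag{3.11}$$
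Thus $\mathrm E|z-z_0|^2\le C16^{-j}$. The observations available to Step 3 are independent of $(w,\hat\jmath)$. Up to an additive constant, $f_{\ell,j}$ is the average over $W$ of $\kappa-\nabla G_\lambda(z)/w$. The Lipschitz property, (3.10) and Lemma 3.5 therefore give
$$\Big\|f-\int f\,dP-\tilde\kappa\Big\|\to0\quad\text{in probability}. \tag{3.12}$$

**Expansion up to the bias.** By (3.10), $r/n\to1$ in probability. By (3.12) and Chebyshev's inequality, applied conditionally,
$$\sqrt n\,\Big(\bar f-\int f\,dP\Big)=n^{-1/2}\sum_{i>n-r}\tilde\kappa(x_i)+o_{P^n}(1).$$
Kolmogorov's maximal inequality allows us to restore the first $n-r$ terms of the sum.

To treat $c(Q)$, consider nonrandom sequences with $q\to p$, $f-\int f\,dP\to\tilde\kappa$ and $r\to\infty$. Since $q\le B^2p$, the $Q$-variance of $f-\tilde\kappa$ tends to zero, and $\tilde\kappa$ satisfies Lindeberg's condition under $Q$. So $\sqrt r\,(\int f\,dQ-\bar f)$ tends in law to $\mathcal N(0,\|\tilde\kappa\|^2)$ under $Q^r$. Hence $\sqrt r\,c(Q)\to u_\alpha\|\tilde\kappa\|$, also when $\tilde\kappa=0$.

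This holds for all such sequences, so the supremum in (3.9), multiplied by $\sqrt n$, has the same limit in probability. We conclude that, along all $n$,
$$\sqrt n\,(U_n-T(P))=Z_n(\tilde\kappa)+u_\alpha\|\tilde\kappa\|+\sqrt n\,2^{-\ell}\,b_{\ell,\hat\jmath}+o_{P^n}(1), \tag{3.13}$$
where $\sqrt n\,2^{-\ell}\le2$ and
$$b_{\ell,j}=2^\ell\Big(\int f_{\ell,j}\,dP-T(P)\Big)\ge0 .$$

**Summation of the biases.** Fix $j$ and condition on $w$. Write
$$\Gamma_\ell=G_{\lambda_{\ell,j}},\qquad\Delta_\ell=\Gamma_{\ell-1}-\Gamma_\ell\ge0,\qquad z_\ell=z_0+s\zeta_{\ell-j}.$$
As $\Gamma_\ell$ is convex and $\nabla\Gamma_{\ell-1}$ is 1-Lipschitz,
$$\Delta_\ell(z+u)\le\Delta_\ell(z+u)+\Delta_\ell(z-u)\le2\Delta_\ell(z)+|u|_w^2 .$$
Together with (3.5) and (3.11), this gives
$$\mathrm E(b_{\ell,j}\mid w)\le2\cdot8^jL\,\big[\,2\,\mathrm E\Delta_\ell(z_\ell)+Bs^2|\beta_{\ell-j}|^2\,\big]. \tag{3.14}$$

For $L\le\ell^*<2L$, summation by parts yields
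$$\sum_{\ell=L}^{\ell^*}\mathrm E\Delta_\ell(z_\ell)=\mathrm E\Gamma_{L-1}(z_L)-\mathrm E\Gamma_{\ell^*}(z_{\ell^*})+\sum_{\ell=L}^{\ell^*-1}\big[\mathrm E\Gamma_\ell(z_{\ell+1})-\mathrm E\Gamma_\ell(z_\ell)\big].$$
Since $\zeta_k$ is centered, the first expectation on the right is at most $G_{\lambda^*}(z_0)+Cs^2D$. By Jensen's inequality, the second is at least $G_{2^{-\ell^*}}(z_0)$. The function $\zeta\mapsto\Gamma_\ell(z_0+s\zeta)$ on $V$ has a $Bs^2$-Lipschitz gradient. So the last sum is at most $Cs^2D$, by (3.6) and (3.7). Summing (3.14), we obtain
$$\sum_{\ell=L}^{\ell^*}\mathrm E(b_{\ell,j}\mid w)\le C\,8^jL\,(\omega_{\ell^*}+16^{-j}).$$

Apply this with the largest $\ell^*\in[L,2L)$ for which $\omega_{\ell^*}\le2\cdot16^{-j}$, if there is one. Since $\omega_\ell$ is monotone and depends only on $w$,
$$\sum_{L\le\ell<2L}\mathrm E\big[b_{\ell,j}\,\mathbf 1\{\omega_\ell\le2\cdot16^{-j}\}\big]\le C\,2^{-j}L. \tag{3.15}$$

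**The exceptional set.** Fix $j_0\ge2$. Let $A_\ell$ be the event that $\hat\jmath\ge j_0$ and $|\hat\omega-\omega_{\ell-4a}|\le1/L$. By (3.10), its probability tends to one as $\ell\to\infty$. On $A_\ell$ we have $\omega_{\ell-4a}\le2\cdot16^{-\hat\jmath}$. Hence
$$1\wedge b_{\ell,\hat\jmath}\le\mathbf 1_{A_\ell^c}+\sum_{j=j_0}^J\Big[\mathbf 1\{\omega_{\ell-4a}\le2\cdot16^{-j}<\omega_\ell\}+b_{\ell,j}\,\mathbf 1\{\omega_\ell\le2\cdot16^{-j}\}\Big].$$
For each $j$, the first indicator in the bracket is nonzero for at most $4a$ values of $\ell$. By (3.15),
$$\frac1L\sum_{L\le\ell<2L}\mathrm E(1\wedge b_{\ell,\hat\jmath})\le o(1)+\frac{4aJ}L+C\,2^{-j_0}.$$

Let $L\to\infty$ and then $j_0\to\infty$. The nonnegative sequence $\mathrm E(1\wedge b_{\ell,\hat\jmath})$ is seen to have Cesàro limit zero. It therefore tends to zero along a set of $\ell$ of natural density one.

Let $S_P$ be the union of the corresponding ranges $4^\ell\le n<4^{\ell+1}$. The sum of $1/n$ over such a range tends to $\log4$, so $S_P$ has logarithmic density one. Along $S_P$, (3.13) reduces to (3.3). ∎

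## 4 Sharpness of the Width Condition

The next theorem assumes only asymptotic coverage at each fixed distribution, which is weaker than local level $\alpha$.

**Theorem 4.1.** *Let $(\delta_k)$ be positive and nonincreasing, and not $O(e^{-c\sqrt k})$ for any $c>0$. Let $0<\eta<1$. There are a convex model with $d_k(\mathcal P)=O(\delta_k)$ and a bounded $\kappa$ with the following property. Whenever*
$$\limsup_nP^n\{U_n<T(P)\}\le\alpha\qquad\text{for each }P\in\mathcal P \tag{4.1}$$
*and $t>0$, there is some $P\in\mathcal P$ with $0<\|\tilde\kappa_P\|\le\eta\|\bar\kappa_P\|$ and*
$$\liminf_N\frac1{\log N}\sum_{n\le N}\frac{F_n(P,t)}n\le\Phi\Big(\frac t{\|\bar\kappa_P\|}-u_\alpha\Big). \tag{4.2}$$
*In particular, $(U_n)$ is not efficient at $P$ along any set of logarithmic density one.*

**Proof.** *Choice of scales.* For every $c>0$, we have $\delta_k\ge e^{-c\sqrt k}$ infinitely often. Starting from $k_1=L_1=4$, we may therefore choose integers $k_2,k_3,\dots$ such that, with
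$$L_i=\lfloor\sqrt{k_i}/(16i^3)\rfloor,\qquad m_i=i^5L_i\qquad(i\ge2),$$
we have
$$k_i\ge2k_{i-1},\qquad L_i\ge iL_{i-1},\qquad m_i2^{-L_i/2}\le2^{-i-2},\qquad\delta_{k_i}\ge2^{-L_i/2}. \tag{4.3}$$

Call the integers $L_i\le\ell<iL_i$ the $i$-th *group*, for $i\ge2$. The groups are disjoint, and sums over $\ell$ will extend over their union. For $\ell$ in group $i$, put
$$\rho_\ell=\sqrt{m_i}\,2^{-\ell-3},\qquad r_\ell=\frac{\eta}{i^2\sqrt{L_i}} .$$
Then
$$\sum_\ell r_\ell^2\le\eta^2\sum_{i\ge2}i^{-3}\le\frac{\eta^2}3,\qquad\tfrac12r_\ell\rho_\ell=\eta\sqrt i\;2^{-\ell-4}. \tag{4.4}$$

Lemma 5.2 in the appendix provides probabilities $\pi_i^0,\pi_i^1$ on finite sets $A_i^0,A_i^1$ of unit vectors in $\mathbb R^{64m_i}$. Their moments agree up to degree $m_i$, and $v\cdot v'\le1/2$ for $v\in A_i^0$, $v'\in A_i^1$. On the ball $|\theta|\le\rho_\ell$ of that space, define
$$H_\ell(\theta)=\min\Big\{\tfrac12\rho_\ell,\ \min_{v\in A_i^0}(\rho_\ell-v\cdot\theta)\Big\}.$$
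This function is nonnegative, concave and 1-Lipschitz. It equals $0$ on $\rho_\ell A_i^0$, and $\rho_\ell/2$ on $\rho_\ell A_i^1$.

*The model.* The sample space is the disjoint union of $\{-1,1\}$ and $\{-1,1\}^{\mathbb N}$. The measure $\mu$ is uniform, with mass $1/2$, on each part. Let $\chi_0$ be the coordinate of the first part. Arrange the coordinates of the second part into disjoint vectors $\chi_\ell$, of length $64m_i$ for $\ell$ in group $i$. Extend each coordinate by zero to the other part.

Let $\mathcal P$ consist of the densities
$$p_{b,\theta}=1+b\chi_0+\sum_\ell\theta_\ell\cdot\chi_\ell,\qquad|\theta_\ell|\le\rho_\ell,\qquad-\tfrac14\le b\le\sum_\ell r_\ell H_\ell(\theta_\ell). \tag{4.5}$$
Take $\kappa=2\chi_0$, so that $T=b$.

Pointwise, $|\theta_\ell\cdot\chi_\ell|\le m_i2^{-\ell}$. By (4.3), the groups from the $i$-th on contribute at most $\frac142^{-L_i/2}$ to the density. Also $|b|\le1/4$. Hence $1/2\le p_{b,\theta}\le3/2$, and $\mathcal P$ is convex and compact.

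Group $i$ has at most $64i^6L_i^2\le k_i/4$ coordinates. So $1$, $\chi_0$ and the groups before the $i$-th span at most $k_{i-1}$ dimensions. For $k_{i-1}\le k<k_i$, it follows that
$$d_k(\mathcal P)\le2^{-L_i/2}\le\delta_{k_i}\le\delta_k .$$

*The prior.* Independently for each $\ell$, choose a fair bit $\xi_\ell\in\{0,1\}$, and then $v_\ell\sim\pi_i^{\xi_\ell}$. Let $P$ have the parameters
$$\theta_\ell=\rho_\ell v_\ell,\qquad b=\sum_\ell r_\ell H_\ell(\theta_\ell)=\sum_\ell\tfrac12r_\ell\rho_\ell\,\xi_\ell .$$
Write $\mathbb E$ for expectation under this prior.

Let $Q\in\mathcal P$ have parameters $(b',\theta')$, and put $g=(q-p)/p$. By (4.4) and (4.5),
$$\langle\kappa|g\rangle=b'-b\le\sum_\ell r_\ell|\theta'_\ell-\theta_\ell|\le\frac{\eta}{\sqrt3}\,\sqrt2\,|q-p|\le\eta\|g\| .$$
Thus $\|\tilde\kappa_P\|\le\eta$. Almost surely some $\xi_\ell$ vanishes. Then $P$ does not maximize $T$, and $\tilde\kappa_P\ne0$.

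The function $-\chi_0/p$ is a tangent. Every tangent is a multiple of it plus a function that vanishes on the first part of the sample space. Therefore $\bar\kappa_P$ is the projection of $\kappa$ on the line through $\chi_0/p$, and
$$\|\bar\kappa_P\|^2=\sigma_b^2:=2(1-b^2)\ge1 .$$

*The bits are hidden.* Put $N_i=4^{iL_i-i}$, and consider $4^{L_i}\le n\le N_i$. All limits below are for $i\to\infty$, uniformly in these $n$. Let $4^\ell\le n<4^{\ell+1}$. The set $I=\{\ell,\dots,\ell+i-1\}$ lies in group $i$. Let $\mathcal H$ be generated by the pairs $(\xi_{\ell'},v_{\ell'})$ with $\ell'\notin I$.

By (4.4), the conditional law of $b$ given $\mathcal H$ is uniform on an arithmetic progression with $2^i$ points and step $d=\eta\sqrt i\,2^{-\ell-i-3}$. Here
$$\sqrt n\,d\to0,\qquad\sqrt n\,2^id\to\infty. \tag{4.6}$$
Given $\mathcal H$, the value of $b$ determines the bits in $I$.

For any $|b|<1$, let $M_b$ be the mixture of the $n$-fold products of $p_{b,\theta}$ in which the $v_{\ell'}$, $\ell'\in I$, are independent with law $\pi_i^0$. The other $v_{\ell'}$ are fixed by $\mathcal H$. We claim that, for every event $A$,
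$$\big|\mathbb E(P^n(A)\mid\mathcal H,b)-M_b(A)\big|\le i\,2^{-m_i}. \tag{4.7}$$

To prove this, change the law of one vector $v_{\ell'}$ from $\pi_i^1$ to $\pi_i^0$, holding $b$ and all other vectors fixed. Write $m=m_i$, $\rho=\rho_{\ell'}$ and $\pi=\pi_i^1-\pi_i^0$. Note that $n\rho^2\le m/16$. Let $p_0\ge1/2$ be the density with $\theta_{\ell'}=0$. The matrix $R=\int\chi_{\ell'}\chi_{\ell'}^\top/p_0$ has operator norm at most one.

By the Cauchy–Schwarz inequality with respect to $P_0^n$, the squared $L_1$-distance of the two mixtures is at most
$$\iint(1+\rho^2v^\top Rv')^n\,\pi(dv)\,\pi(dv')\le4\sum_{j>m}\frac{(n\rho^2)^j}{j!}\le4\sum_{j>m}\Big(\frac e{16}\Big)^j\le4\cdot4^{-m}.$$
The terms of degree $j\le m$ vanish because the moments agree. Each change thus alters probabilities by at most $2^{-m}$. At most $i$ changes are needed, which proves (4.7).

*Shifting the value of the functional.* Let $\gamma(b)=M_b\{U_n<b\}$. By (4.7), Jensen's inequality, (4.1) and dominated convergence,
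$$\mathbb E(\gamma(b)-\alpha)_+\le\mathbb E\big(P^n\{U_n<T(P)\}-\alpha\big)_++o(1)\to0 .$$
Let $s$ be the least multiple of $d$ that exceeds $t/\sqrt n$. By (4.6), $\sqrt n\,s\to t$. The conditional laws of $b$ and $b+s$ differ in total variation by at most $s/(2^id)$, which tends to zero. Hence
$$\mathbb E(\gamma(b+s)-\alpha)_+\to0. \tag{4.8}$$

The likelihood ratio of $M_{b+s}$ to $M_b$ is
$$\prod_{j\le n}\frac{1+(b+s)\chi_0(x_j)}{1+b\chi_0(x_j)} .$$
Under $M_b$, the variables $\chi_0(x_j)$ are i.i.d. They take the values $\pm1$ with probabilities $(1\pm b)/4$, and vanish otherwise. This trinomial family has Fisher information $\sigma_b^{-2}$, and is locally asymptotically normal uniformly in $0\le b\le1/4$. The Neyman–Pearson lemma and (4.8) give
$$M_b\{U_n<b+s\}\le\Phi(t/\sigma_b-u_\alpha)+o(1)$$
in prior probability. Using (4.7) again, we obtain
$$\mathbb E\big[F_n(P,t)-\Phi(t/\|\bar\kappa_P\|-u_\alpha)\big]\le o(1). \tag{4.9}$$

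The sample sizes $n<4^{L_i}$ carry a fraction $O(1/i)$ of the logarithmic weight of $\{1,\dots,N_i\}$. Average (4.9) with these weights and apply Fatou's lemma. The left side of (4.2) minus its right side then has prior expectation at most zero. So (4.2) holds with positive prior probability. ∎

**Remark 4.2.** Let $(\delta_k)$ be positive and nonincreasing. By Corollary 3.2 and Theorem 4.1, the following statements are equivalent.

1. $\delta_k=O(e^{-c\sqrt k})$ for some $c>0$.
2. For every convex model with $d_k(\mathcal P)=O(\delta_k)$ and every $\kappa$, some upper limits with coverage $1-\alpha$ are efficient at each $P$ along a set of logarithmic density one.

The equivalence concerns conditions on the widths. An individual model may permit attainment for other reasons, as the decreasing densities do. Efficiency is pointwise in $P$ throughout, and the set $S_P$ depends on $P$.

## 5 Appendix

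### 5.1 Pilot Estimators

**Lemma 5.1.** *The statements (3.6) and (3.7) hold with a constant that depends only on $B$.*

**Proof.** We have $\int|X|^2=D$, and hence $\mathrm E|X|^2\le BD$. Put $X_k=X\mathbf 1\{|X|\le2^k\}$. Its mean is $m_k=\Pi(p\,\mathbf 1\{|X|\le2^k\})$, so $|m_k|\le B$. Clearly $\mathrm E|\zeta_k|^2\le(B+1)D$. Since $\beta_k=2^k(m_k-\Pi p)$,
$$\sum_k|\beta_k|^2\le B^2\sum_k4^k\mu\{|X|>2^k\}\le\tfrac43B^2D .$$

Let $\Psi$ have a 1-Lipschitz gradient, and put $\bar\Psi(z)=\mathrm E\Psi(z+W)$. The Hessian of $\bar\Psi$ has operator norm at most one. Gaussian integration by parts gives
$$|\partial_y^3\bar\Psi(z)|=\big|\mathrm E[\partial_y^2\Psi(z+W)\,(W\cdot y)]\big|\le|y|^3 .$$

The vector $\zeta_k-W$ is a sum of $4^k$ independent copies of $2^{-k}Y$, where $Y=X_k-m_k$. Likewise, $\zeta_{k+1}-W$ is a sum of $4^k$ independent copies of $2^{-k}Y'$, where $Y'$ is half the sum of four independent copies of $X_{k+1}-m_{k+1}$. The covariance operators of $Y$ and $Y'$ are $\Sigma_k=\mathrm{Cov}\,X_k$ and $\Sigma_{k+1}$.

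Exchange the summands one at a time, and expand $\bar\Psi$ to second order. This proves (3.7) with
$$\gamma_k=\tfrac12\|\Sigma_{k+1}-\Sigma_k\|_{\rm tr}+\tfrac16\,2^{-k}\big(\mathrm E|Y|^3+\mathrm E|Y'|^3\big),$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

For the first term,
$$\|\Sigma_{k+1}-\Sigma_k\|_{\rm tr}\le\mathrm E|X|^2\mathbf 1\{2^k<|X|\le2^{k+1}\}+2B|m_{k+1}-m_k| .$$
The sum of these bounds over $k$ is at most $\mathrm E|X|^2+2B\,\mathrm E|X|$. For the second term, we have $\mathrm E|Y|^3\le8\,\mathrm E|X_k|^3$ and $\mathrm E|Y'|^3\le64\,\mathrm E|X_{k+1}|^3$, while
$$\sum_k2^{-k}\,\mathrm E|X_k|^3=\mathrm E\Big[|X|^3\sum_{k:\,2^k\ge|X|}2^{-k}\Big]\le2\,\mathrm E|X|^2 .$$
Hence $\sum_k\gamma_k\le CD$. ∎

### 5.2 Matching Moments

**Lemma 5.2.** *For every $m\ge1$ there are probabilities $\pi^0,\pi^1$ on finite sets $A^0,A^1$ of unit vectors in $\mathbb R^{64m}$ that agree on all polynomials of degree at most $m$, and such that $v\cdot v'\le1/2$ for all $v\in A^0$, $v'\in A^1$.*

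**Proof.** Put $k=64m$. Let $A$ be a maximal subset of the cube $\{\pm k^{-1/2}\}^k$ whose distinct points have inner products at most $1/2$. By Hoeffding's inequality, a given point has inner product greater than $1/2$ with at most a fraction $e^{-k/8}$ of the cube. Hence $\#A\ge e^{8m}$.

On the cube, the polynomials of degree at most $m$ form a space of dimension $\sum_{j\le m}\binom kj\le(64e)^m<e^{8m}$. So some nonzero signed measure on $A$ annihilates them. Its positive and negative parts have equal mass and disjoint supports. Normalize them. ∎

### 5.3 Verification of the Examples

**Ad Example 2.2.** Let $\mathcal D$ consist of the step densities in $\mathcal P$ that take at least two values, all in $(B^{-1},B)$. This set is dense: average a density over a fine partition, and then mix it slightly with a fixed member of $\mathcal D$.

For $P\in\mathcal D$, let $m(x)$ be the midpoint of the maximal interval of constancy that contains $x$. Every tangent is nonincreasing on each of these intervals. Conversely, every bounded function with this property and $P$-mean zero is a tangent. In particular, $m-T(P)$ and $g_0=m-\kappa$ are tangents.

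By Chebyshev's inequality for monotone functions, $\langle\kappa-m|g\rangle\le0$ for all tangents $g$, with equality for $g=m-T(P)$. So (2.1) gives $\tilde\kappa_P=m-T(P)\ne0$. For $g=g_0+c\tilde\kappa_P$ with $c\ge0$, we have $\langle\tilde\kappa_P-\kappa|g\rangle=\|g_0\|^2>0$. Also $\langle\kappa|g\rangle\ge0$ for large $c$. This is (2.3).

**Ad Example 2.3.** Let $\mathcal D$ correspond to the rationals $s\in(0,1/8)$, and fix such a point $P$. Write a tangent $g$ in the form $gp=h_1\chi_1+h_2\chi_2+h_3\chi_1\chi_2$. Since $\psi$ is 1-Lipschitz, $h_1+h_2\le|h_3|$. The function $\kappa$ has $P$-mean zero and corresponds to $h=(1,s,-\psi(s))$, so it is not a tangent. The vector $h=(1,-1,0)$ does give a tangent, which shows that $\tilde\kappa_P\ne0$. By (2.1), $\tilde\kappa_P$ is therefore not a multiple of $\kappa$.

As $\psi$ has a kink at $s$, the curve $\mathcal F$ has two linearly independent one-sided tangents $g_+,g_-$ at $P$. Both are orthogonal to $\kappa$, because $T$ vanishes on $\mathcal F$. They span the orthogonal complement of $\kappa$ in the three dimensional space of functions with mean zero. So they cannot both be orthogonal to $\tilde\kappa_P$. Since $\langle\tilde\kappa_P|g_\pm\rangle\ge0$ by (2.1), one of them satisfies (2.3).

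**Ad Example 3.3, completely monotone densities.** By Bernstein's theorem, such a density is the Laplace transform of a measure of mass at most $B$. It is therefore analytic, and bounded by $B$, in the right half-plane. The model is compact, by vague compactness of these measures.

On each interval $[2^{-i},2^{1-i}]$, $1\le i\le m$, the Taylor polynomial of degree $m-1$ at the midpoint has error at most $2B\,3^{-m}$. On $(0,2^{-m})$, approximate by zero. This gives $d_{m^2}(\mathcal P)\le3B\,2^{-m/2}$.

**Ad Example 3.3, decreasing densities.** Let $\mathcal M$ be the set of all nonincreasing functions on $(0,1)$ with values in $[B^{-1},B]$. Up to null sets, its members are
$$q(x)=B^{-1}+(B-B^{-1})\,\Lambda_q((x,1]),$$
where $\Lambda_q$ is a probability on $[0,1]$.

The density $p$ maximizes $\int\nu q$ over $\mathcal M$ subject to $\int q=1$. As $1$ is interior to the range of $\int q$, there is a Lagrange multiplier $c$ such that $p$ maximizes $\int(\nu-c)q$ over all of $\mathcal M$. Put $A(s)=\int_0^s(\nu-c)$ and $R=\max A-A$. Then $\Lambda_p$ maximizes $\int A\,d\Lambda$. Hence $R\ge0$ vanishes on the support of $\Lambda_p$.

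For $\varepsilon>0$, the function $R_\varepsilon=(R-\varepsilon)_+$ vanishes on a neighborhood of that support. Moreover, $R_\varepsilon'\to R'=c-\nu$ in $L_2$ as $\varepsilon\downarrow0$, because $R'=0$ almost everywhere on $\{R=0\}$.

Let $R_{\varepsilon,L}$ be the linear interpolant of $R_\varepsilon$ at the points $i/L$. It is nonnegative, its derivative is $\Pi_LR_\varepsilon'$, and for large $L$ it vanishes on the support of $\Lambda_p$. The step function $\nu_L=c-R'_{\varepsilon,L}$ then satisfies
$$\int\nu_L(q-p)=-(B-B^{-1})\int R_{\varepsilon,L}\,d\Lambda_q\le0\qquad\text{for all }Q\in\mathcal P .$$
Letting $\varepsilon$ tend to zero slowly enough with $L$ proves (3.2).
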